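# The Rate–Information Region of Gaussian State Amplification with Noisy State Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender with a noisy noncausal observation of the additive Gaussian state of a scalar Gaussian channel transmits a message while maximizing the blockwise mutual information between state and output. With a perfect observation, this is known to be equivalent to minimizing the mean square error of the state estimate. For noisy observations, we determine the optimal tradeoff for all positive powers and variances and show that the equivalence fails in general. The tradeoff is attained by two layers of Gelfand–Pinsker coding, the second of which, when present, is not decoded. The two criteria agree up to a threshold rate and near capacity. As the channel noise vanishes with the other parameters fixed, there is an interval of rates on which all codes of minimum mean square error miss the optimal mutual information by an unbounded amount.

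## I. Introduction

Suppose that the receiver of a Gaussian channel with additive Gaussian state must decode a message and also learn as much as possible about the state. What it learns can be measured by the error of its best estimate. It can also be measured by mutual information, which describes the volume of a set in which the receiver can place the state sequence.

For a sender that knows the state, Sutivong *et al.* [1] solved the first problem and Kim *et al.* [2] the second. As observed in [2], the solutions coincide: the optimal information rate is $\frac12\log(Q/D)$, where $Q$ is the state variance and $D$ the optimal distortion. Bandemer, Tian, and Shamai [3], [4] introduced the tradeoff with a noisy state observation and gave inner and outer bounds for quadratic distortion. Xu *et al.* [5] later determined that rate–distortion region. The outer bounds in [3] pass through the mutual information between the output and two substitutes for the state. To our knowledge, the tradeoff for the mutual information with the state itself has not been studied in this model.

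Here we ask whether a code that is best for estimating the state is still best for conveying information about it. In general it is not. We determine the rate–information region, reduce its boundary above a threshold rate to a one-dimensional minimization, and give a criterion for the two problems to agree. In one example the optimal information rate exceeds $2.49$ bits, while distortion-optimal codes deliver less than $1.1$ bits.

The gain comes from a codeword that the receiver can only narrow down to an exponentially long list. The state is then confined to a union of many small balls, whose total volume can be far below that of any single ball likely to contain it. The converse consists of two outer bounds, one tight above the threshold rate and the other below it. Both follow from an extremal entropy inequality, which we prove by the doubling method of Geng and Nair [9] (see also [10]).

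Section II defines the problem. Sections III and IV give the inner and outer bounds, and Section V shows that they meet. Section VI compares the two criteria, and Section VII contains the example. Notation follows [13], and logarithms are natural unless bits are specified.

## II. Problem definition

The channel is $Y_i=X_i+S_i+Z_i$, with independent i.i.d. sequences $S_i\sim\mathrm N(0,Q)$ and $Z_i\sim\mathrm N(0,N)$. The sender noncausally observes $S^n$ in independent i.i.d. $\mathrm N(0,\sigma_u^2)$ noise and obeys $\frac1n\sum_i\mathsf EX_i^2\le P$. Throughout, $P,Q,N,\sigma_u^2$ are positive and finite.

As in [3], write $S=V+W$, where $V$ is the conditional mean of $S$ given the observation. Then $V$ and $W$ are independent, with variances
$$Q'=\frac{Q^2}{Q+\sigma_u^2},\qquad N'=\frac{Q\sigma_u^2}{Q+\sigma_u^2}.$$
Put $T=N+N'$ and $A=X+V$, so that $Y=A+W+Z$. The capacity is $C=\frac12\log(1+P/T)$ [7].

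A code of rate $R$ maps $V^n$ and an independent uniform message $M\in\{1{:}e^{nR}\}$ to $X^n$, and decodes $M$ from $Y^n$. A pair $(R,\Delta)$ is achievable if some sequence of codes has vanishing error probability and $\liminf\frac1nI(S^n;Y^n)\ge\Delta$. The *rate–information region* is the closure of the set of achievable pairs. Its upper boundary is denoted by $\Delta^*(R)$, $0\le R\le C$.

Let $D^*(R)$ be the corresponding minimum mean square error per symbol in estimating $S^n$. The Gaussian rate–distortion bound gives
$$\Delta^*(R)\ge\tfrac12\log\frac{Q}{D^*(R)}. \tag{1}$$

We will use one more decomposition. Let $\kappa=N'/T$ and $D_0=NN'/T$. Then
$$S=\kappa Y+(V-\kappa A)+W', \tag{2}$$
where $W'=W-\kappa(W+Z)\sim\mathrm N(0,D_0)$. The sequence $W'^n$ is independent of $(M,V^n,A^n,Y^n)$.

## III. Inner bound

A *parameter* is a tuple $\theta=(g,t,P_1,P_2)$ with $g,t\in\mathbb R$, $P_1,P_2\ge0$, and $g^2Q'+P_1+P_2\le P$. Let
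$$p=P_1+P_2,\quad b=1+g-t\sqrt{P_1},\quad x=\frac1{Q'}+t^2,\quad u=\frac{b-1}{P_2+N},$$
$$\Sigma=(1+g)^2Q'+p+T,\quad F_1=b^2+x(P_2+T),\quad F_2=1+N'x+\frac{N'(b-1)^2}{P_2+N},$$
and define
$$\rho(\theta)=\tfrac12\log\frac{\Sigma}{Q'F_1},\qquad \delta(\theta)=\tfrac12\log\frac{QF_1}{NF_2},\qquad \tau(\theta)=\rho(\theta)+\delta(\theta).$$
Call $\theta$ *single-layer* if $P_2=0$, and *admissible* if
$$P_2\left[(P_2+T)u^2-2bu-x\right]\ge0.$$
Expanding $F_1$ gives
$$e^{-2\rho}=1-\frac{P_1+2(1+g)Q't\sqrt{P_1}-Q'(p+T)t^2}{\Sigma}. \tag{3}$$
Optimizing over $t$ shows that $\rho\le\frac12\log(1+P_1/(P_2+T))$. The sets $\{\theta:\rho\ge\text{const}\}$ and $\{\theta:\tau\ge\text{const}\}$ are compact.

**Theorem 1.** If $\theta$ is admissible and $\rho(\theta)\ge0$, then $(\rho(\theta),\delta(\theta))$ lies in the rate–information region.

*Proof.* Let $G\sim\mathrm N(0,1)$ and $X_2\sim\mathrm N(0,P_2)$ be independent of each other and of $(V,W,Z)$. Set
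$$U_1=G+tV,\qquad U_2=X_2+P_2uV,$$
$$X=gV+\sqrt{P_1}\,G+X_2=\sqrt{P_1}\,U_1+(b-1)V+X_2.$$
Then $\operatorname{Var}Y=\Sigma$ and
$$\operatorname{Var}(V|U_1)=\frac1x,\quad \operatorname{Var}(Y|U_1)=\frac{F_1}{x},\quad \operatorname{Var}(S|U_1,Y)=\frac{(P_2+N)F_2}{F_1}.$$
Hence $\rho=I(U_1;Y)-I(U_1;V)$. Define $\Gamma=I(U_2;V|U_1)-I(U_2;Y|U_1)$. The calculation in (3), carried out conditionally on $U_1$, gives
$$e^{2\Gamma}=1+P_2\left[(P_2+T)u^2-2bu-x\right]/F_1.$$
Thus admissibility means $\Gamma\ge0$.

With Costa's coefficient $\gamma=P_2/(P_2+N)$, we have
$$U_2=\gamma\,(Y-S-\sqrt{P_1}U_1)+\left[(1-\gamma)X_2-\gamma Z\right], \tag{4}$$
where the bracket is independent of $(V,U_1,S,Y)$. Therefore $I(U_2;S,Y|U_1)-I(U_2;V|U_1)=\frac12\log(1+P_2/N)$, and the chain rule yields
$$I(S;U_1,U_2,Y)-\Gamma=I(S;U_1,Y)+\tfrac12\log(1+P_2/N)=\delta. \tag{5}$$

We show that $(\rho,\ \delta+\Gamma-\Gamma_+)$ lies in the region whenever $\rho>0$ and the power constraint on $\theta$ is strict. This pair is continuous in $\theta$, and every $\theta$ with $\rho\ge0$ is a limit of such parameters. Indeed, if $\rho=0$ and $P_1>0$, then shrinking $t$ makes $\rho$ positive by (3). If $\rho=P_1=0$, then $t=0$, and we may shrink $g,P_2$ and make $P_1$ slightly positive. So this claim suffices.

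*Codebook generation.* Fix $\varepsilon>0$ and $R<\rho-2\varepsilon$. For each message $m$, draw $e^{n(I(U_1;V)+\varepsilon)}$ i.i.d. codewords $u_1^n(m,l_1)$. For each of these, draw $e^{n(I(U_2;V|U_1)+\varepsilon)}$ codewords $u_2^n(m,l_1,l_2)$ according to $p(u_2|u_1)$.

*Encoding.* We use the likelihood encoder [11]. Given $m$ and $v^n$, choose $(l_1,l_2)$ with probability proportional to $p(v^n|u_1^n,u_2^n)$. Form the input symbolwise from $(v^n,u_1^n,u_2^n)$, and send zero instead if its energy exceeds $nP$.

Compare this with an ideal system in which $(l_1,l_2)$ is uniform and $V^n$ is drawn from $p(v^n|u_1^n,u_2^n)$. The systems differ only in the density of $V^n$ given the codebook and message. The ratio of these densities is the average of $p(v^n|u_1^n,u_2^n)/p(v^n)$ over $(l_1,l_2)$. Discard the terms for which
$$\frac{p(v^n|u_1^n)}{p(v^n)}>e^{n(I(U_1;V)+\varepsilon/2)}\quad\text{or}\quad\frac{p(v^n|u_1^n,u_2^n)}{p(v^n)}>e^{n(I(U_1,U_2;V)+\varepsilon)}.$$
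The discarded part has vanishing mean by the law of large numbers. For each $v^n$, the remaining part has variance at most $e^{-n\varepsilon/2}+e^{-n\varepsilon}$. So the total variation distance between the systems vanishes, and we may analyze the ideal one. There the chosen codewords and the state are i.i.d. with the law above, and the energy test is passed with probability tending to one.

*Decoding.* The receiver finds the unique $(m,l_1)$ with $p(y^n|u_1^n)/p(y^n)\ge e^{n(I(U_1;Y)-\varepsilon)}$. A wrong codeword passes with probability at most the reciprocal of this threshold, so the error probability vanishes.

The receiver then lists all $l_2$ with $p(y^n|u_1^n,u_2^n)/p(y^n|u_1^n)\ge e^{n(I(U_2;Y|U_1)-\varepsilon)}$. The expected number of wrong entries is at most $e^{n(\Gamma+2\varepsilon)}$. Truncated to $e^{n(\Gamma_++3\varepsilon)}$ entries, the list still contains the true index with probability tending to one.

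*Analysis of the state information.* Let $D_2=\operatorname{Var}(S|U_1,U_2,Y)$. For each list entry, take the ball of radius $\sqrt{n(D_2+\varepsilon)}$ around the corresponding linear estimate of $S^n$. The union of these balls has volume at most
$$\mathcal V=e^{n(\Gamma_++3\varepsilon)}\bigl(2\pi e(D_2+\varepsilon)\bigr)^{n/2}.$$
Fix the codebook and the encoder's randomness so that both the decoding error probability and the probability $\eta_n$ that the union misses $S^n$ vanish. Conditioning on whether a miss occurs gives
$$h(S^n|Y^n)\le\log2+(1-\eta_n)\log\mathcal V+\eta_n\tfrac n2\log(2\pi eQ/\eta_n). \tag{6}$$
Letting $n\to\infty$ and $\varepsilon\to0$, we obtain the information rate $I(S;U_1,U_2,Y)-\Gamma_+$. By (5), this proves the claim. ∎

*Remark 1.* Single-layer parameters describe the scheme of [3], with $t\sqrt{P_1}=\alpha(1+g)$. Its distortion is
$$d(\theta)=\frac{NF_2}{F_1}=D_0+\frac{T(1-\kappa b)^2}{F_1},\qquad\text{and}\qquad\delta=\tfrac12\log\frac Qd. \tag{7}$$

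*Remark 2.* The layering is that of Gelfand–Pinsker coding [6] for degraded broadcast channels [8]. Here the second layer is a dirty paper code for a fictitious receiver that knows $S^n$. The actual receiver does not decode it, yet by (5) gains $\frac12\log(1+P_2/N)$ from it.

## IV. Outer bounds

Define two closed subsets of $\mathbb R^2$:
$$\mathcal O_1=\{(R,\Delta):R\le\rho(\theta),\ R+\Delta\le\tau(\theta)\text{ for some }\theta\},$$
$$\mathcal O_2=\{(R,\Delta):\Delta\le\delta(\theta),\ R+\Delta\le\tau(\theta)\text{ for some single-layer }\theta\}.$$

**Theorem 2.** The set $\mathcal O_1$ is convex and contains the rate–information region.

**Theorem 3.** The set $\mathcal O_2$ is convex and contains the rate–information region.

Both theorems rest on the next lemma, proved in Appendix A. Let $\xi_i=(V_i,A_i)$ be arbitrary random vectors with finite second moments, and let $M$ be discrete, with $(M,\xi^n)$ independent of $(W^n,Z^n)$. Put $S=V+W$ and $Y=A+W+Z$. Consider either of the pairs of functionals
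$$\text{(I)}\quad\varphi_1=h(V^n)-h(Y^n),\qquad\varphi_2=h(V^n|S^n,Y^n);$$
$$\text{(II)}\quad\varphi_1=h(V^n|Y^n)-h(S^n|Y^n),\qquad\varphi_2=-h(S^n|Y^n).$$
Write $\varphi_j(\xi^n|M)$ for the value with all entropies conditioned on $M$. Write $\varphi_j(K)$ for the value at $n=1$ and $\xi\sim\mathrm N(0,K)$.

**Lemma 1.** For either pair, the set
$$\mathcal G=\{(K_0,y_1,y_2):y_1\le\varphi_1(K),\ y_2\le\varphi_2(K)\text{ for some }0\preceq K\preceq K_0\}$$
is convex. It contains $\bigl(\frac1n\sum_i\mathsf E\xi_i\xi_i^{\mathsf T},\ \frac1n\varphi_1(\xi^n|M),\ \frac1n\varphi_2(\xi^n|M)\bigr)$ whenever these entries are finite.

For a code, put $R_n=\frac1nI(M;Y^n)$ and $\Delta_n=\frac1nI(S^n;Y^n|M)\ge\frac1nI(S^n;Y^n)$. By Fano's inequality, it suffices to show that $(R_n,\Delta_n)$ lies in each set. The average second moment matrix of $\xi_i$ has the form
$$K_0=\begin{bmatrix}Q'&(1+g)Q'\\(1+g)Q'&(1+g)^2Q'+p\end{bmatrix},\qquad p\ge0,\quad g^2Q'+p\le P. \tag{8}$$
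These matrices form a convex set. The quantity $\Sigma$ is affine in $K_0$, and $h(Y^n)\le\frac n2\log2\pi e\Sigma$.

*Proof of Theorem 2.* Since $M$ and $V^n$ are independent,
$$nR_n=h(Y^n)-h(V^n)+\left[h(V^n|M)-h(Y^n|M)\right].$$
Also $n(R_n+\Delta_n)=h(Y^n)+h(S^n)-h(S^n,Y^n|M)$, and
$$h(S^n,Y^n|M)\ge h(V^n)+h(W^n)+h(Z^n)-h(V^n|S^n,Y^n,M).$$
Lemma 1 for pair (I) gives a single $K\preceq K_0$, with $K_{11}>0$, such that
$$R_n\le\tfrac12\log\frac{\Sigma}{Q'}+\varphi_1(K),\qquad R_n+\Delta_n\le\tfrac12\log\frac{\Sigma Q}{2\pi eQ'N'N}+\varphi_2(K). \tag{9}$$
Write $K_{11}=v$, $K_{12}=bv$, and $K_{22}=b^2v+P_2$. The right sides of (9) are then the expressions for $\rho$ and $\tau$, with $1/v$ in place of $x$. Both expressions decrease in $x$.

Let $a=1+g-b$. In the coordinates $(V,A-bV)$,
$$K_0-K=\begin{bmatrix}Q'-v&aQ'\\aQ'&a^2Q'+p-P_2\end{bmatrix}\succeq0.$$
This implies $P_2\le p$ and $(Q'-v)(p-P_2)\ge a^2Q'v$. Take $P_1=p-P_2$ and $t=a/\sqrt{P_1}$, with $t=0$ if $a=0$. The resulting parameter has the same $b$ and has $x\le1/v$. Its $\rho$ and $\tau$ therefore dominate the right sides of (9).

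Conversely, every $\theta$ attains these right sides with $K=\operatorname{Cov}(\xi|U_1)$. So $\mathcal O_1$ is exactly the set of pairs satisfying (9) for some $K\preceq K_0$. It is convex because $\mathcal G$ is convex and $\log\Sigma$ is concave. ∎

For the second bound, let $H_0$ be the error covariance of the linear estimate of $\xi$ from $Y$ under (8). Let $\ell=(1,-\kappa)^{\mathsf T}$.

**Lemma 2.** If $0\preceq H\preceq H_0$ and $H_{11}>0$, then some single-layer $\theta$ satisfies
$$\rho(\theta)\ge\tfrac12\log\frac{\Sigma H_{11}}{Q'T},\qquad d(\theta)\le D_0+\ell^{\mathsf T}H\ell-\kappa^2\frac{\det H}{H_{11}}.$$

*Proof.* Fix $g$ and $P_1=p$, and regard $b$ and $f=F_1/T=1/Q'+t^2+b^2/T$ as functions of $t$. Let $b_0=H_{12}/H_{11}$. Then $H_{11}(1,b_0)^{\mathsf T}(1,b_0)\preceq H\preceq H_0$.

For $p>0$, this says
$$H_{11}\left[\frac1{Q'}+\frac{(1+g-b_0)^2}{p}+\frac{b_0^2}{T}\right]\le1.$$
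For $p=0$, it forces $b_0=1+g$, and the same inequality holds without the middle term. In either case some $t$ has $b=b_0$ and $f\le1/H_{11}$.

Move $t$ in a direction in which $|1-\kappa b|$ does not increase, until $f=1/H_{11}$ or $\kappa b=1$. At that point the rate bound holds, and (7) gives
$$d-D_0\le H_{11}(1-\kappa b_0)^2=\ell^{\mathsf T}H\ell-\kappa^2\det H/H_{11}.\qquad∎$$

*Proof of Theorem 3.* From $I(M;Y^n)=I(M,V^n;Y^n)-I(V^n;Y^n|M)$ we get
$$R_n\le\tfrac12\log\frac{\Sigma}{2\pi eQ'T}+\tfrac1nh(V^n|Y^n,M). \tag{10}$$
Moreover, $n\Delta_n=h(S^n)-h(S^n|Y^n,M)$. Lemma 1 for pair (II) gives $K\preceq K_0$ with
$$\Delta_n\le\tfrac12\log2\pi eQ+\varphi_2(K),\qquad R_n+\Delta_n\le\tfrac12\log\frac{\Sigma Q}{Q'T}+\varphi_1(K). \tag{11}$$
Let $H=\operatorname{Cov}(\xi|Y)$ for $\xi\sim\mathrm N(0,K)$. Then $H\preceq H_0$, and $\operatorname{Var}(S|Y)=D_0+\ell^{\mathsf T}H\ell$ by (2). Lemma 2 supplies a single-layer $\theta$ whose $\delta$ and $\tau$ dominate the right sides of (11).

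Conversely, every single-layer $\theta$ attains these right sides with $K=\operatorname{Cov}(\xi|U_1)$. Convexity follows as for $\mathcal O_1$. ∎

## V. The rate–information region

At full power, $p=P-g^2Q'$ and $\Sigma=P+Q+N+2gQ'$ are functions of $g$ alone. For $g^2Q'\le P$, let
$$j(g)=\frac N\Sigma\left(1+\frac{Q'N'g^2}{Q(p+N)}\right).$$
This is a strictly convex function divided by a positive affine one. It is therefore strictly quasiconvex and has a unique minimizer $g_s$. With $p$ evaluated at $g_s$, define
$$\theta_s=\Bigl(g_s,\ \frac{g_s\sqrt p}{p+N},\ p,\ 0\Bigr),\qquad R_s=\rho(\theta_s).$$

For $R>0$ and $g$ such that $p\ge T(e^{2R}-1)$, let
$$s=(1-e^{-2R})(p+T),\quad a_0=1-\frac sp,\quad a_1=1-\frac s{p+N},\quad \zeta=\Bigl|1-\frac{gN'}{p+N}\Bigr|\sqrt{\frac{Q'}\Sigma},$$
$$\psi=\begin{cases}(\zeta-\sqrt{a_0})_+^2/(a_1-a_0),&\zeta\sqrt{a_0}\le a_1,\\ \zeta^2/a_1-1,&\zeta\sqrt{a_0}>a_1.\end{cases}$$

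**Theorem 4.** The inner bound is tight: for $0\le R\le C$,
$$\Delta^*(R)=\max\{\delta(\theta):\theta\text{ admissible},\ \rho(\theta)\ge R\}.$$
Moreover, $0\le R_s<C$. For $R\le R_s$, a single-layer parameter attains the maximum. For $R>R_s$,
$$\Delta^*(R)=-R-\tfrac12\log\min_{g:\ p\ge T(e^{2R}-1)}\left\{j(g)+\frac{NN'(1-e^{-2R})}{Q(p+T)}\,\psi\right\}. \tag{12}$$

*Proof.* We first find the parameters that maximize $\tau$. By the Cauchy–Schwarz inequality,
$$F_2\ge\frac Q{Q'}+\frac{N'g^2}{p+N},$$
with equality exactly when $t=g\sqrt{P_1}/(p+N)$. The resulting bound on $\tau$ increases strictly in $p$, and equals $-\frac12\log j(g)$ at full power. So the maximizers have full power, $g=g_s$, and this value of $t$, with $P_1\in[0,p]$ arbitrary.

Since $j'(0)<0$, we have $g_s>0$ and $j'(g_s)\le0$. With $\omega=Q'N'/Q\le Q'$, the latter gives, at $g=g_s$,
$$\frac{Q'}\Sigma\ge\frac{\omega g(P+N)}{(p+N)(p+N+\omega g^2)}\ge\frac{\omega g}{p+N},\qquad\text{hence}\qquad\frac{g_sN'}{p+N}\le\frac Q\Sigma<1. \tag{13}$$
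Put $\nu=g_s/(p+N)$. On the maximizers, (3) becomes
$$e^{-2\rho}=1-P_1\left[1+Q'\nu(2+g_s-N'\nu)\right]/\Sigma.$$
The bracket is positive by (13). Thus all maximizers of $\tau$ satisfy $0\le\rho\le R_s$, and $\theta_s$ is the only single-layer one. Also $R_s<C$ because $p<P$.

*Rates $R\le R_s$.* Let $(R,\Delta)$ lie in the region. By Theorem 3,
$$\tau_2(\Delta)=\max\{\tau(\theta):P_2=0,\ \delta(\theta)\ge\Delta\}$$
is concave and nonincreasing, and $\tau_2(\Delta)\ge R+\Delta$. Let $\theta$ attain this maximum. If $\delta(\theta)=\Delta$, then $\rho(\theta)\ge R$. Otherwise $\tau_2$ is constant on $[\Delta,\delta(\theta)]$, and by concavity this constant is its global maximum. Then $\theta=\theta_s$, and again $\rho(\theta)\ge R$. In both cases Theorem 1 achieves $(R,\Delta)$ with a single layer.

*Rates $R>R_s$.* By Theorem 2,
$$\tau_1(R)=\max\{\tau(\theta):\rho(\theta)\ge R\}$$
is concave and nonincreasing, and $\Delta^*(R)\le\tau_1(R)-R$. Every maximizer $\theta$ has $\rho(\theta)=R$. Otherwise the same concavity argument would make $\theta$ a global maximizer of $\tau$ with $\rho>R_s$.

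Every maximizer is also admissible. Suppose that $\Gamma<0$, and insert $K=\operatorname{Cov}(\xi|U_1,U_2)$ into (9). The first right side becomes $\rho-\Gamma>R$. The second remains $\tau$, because (4) gives $h(V|S,Y,U_1,U_2)=h(V|S,Y,U_1)$. The proof of Theorem 2 then produces a maximizer with rate above $R$, a contradiction.

Theorem 1 now gives $\Delta^*(R)=\tau_1(R)-R$. Appendix B evaluates $\tau_1$ and yields (12). ∎

*Remark 3.* The same region results if the receiver must output a set of volume at most $(2\pi eQ)^{n/2}e^{-n\Delta}$ that contains $S^n$ with probability tending to one. The proof of Theorem 1 constructs such sets, and (6) transfers the converse.

## VI. Comparison with quadratic distortion

The first assertion of the next lemma describes the rate–distortion region, whose determination is due to [5]. Appendix C includes a proof because the second assertion depends on its equality case.

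**Lemma 3.** For $0\le R\le C$, we have $D^*(R)=\min\{d(\theta):P_2=0,\ \rho(\theta)\ge R\}$. Every sequence of codes with rate tending to $R$, vanishing error probability, and distortion tending to $D^*(R)$ satisfies
$$\tfrac1nI(S^n;Y^n)\to\tfrac12\log\frac Q{D^*(R)}.$$

Thus the gap in (1) is exactly the information lost by every distortion-optimal code.

**Theorem 5.**

(a) Equality holds in (1) for $R\le R_s$. For $R>R_s$, it holds if and only if some minimizer $g$ in (12) satisfies $\zeta\sqrt{a_0}\le a_1$.

(b) Each of the following conditions implies equality in (1):

1. $P\le N$;
2. $Q'(P+N)^2\le4PN(P+Q+N)$;
3. $(1-e^{-2R})(1+T/P)\ge1-N^2/(P+N)^2$, which holds for all $R$ close enough to $C$.

(c) Fix $P,Q,\sigma_u^2$, and let
$$C_0=\tfrac12\log\Bigl(1+\frac P{N'}\Bigr),\qquad R_0=\max_{g^2Q'<P}\tfrac12\log\frac{P+Q+2gQ'}{Q+Q'N'g^2/(P-g^2Q')}.$$
Then $R_0<C_0$. For each fixed $R\in(R_0,C_0)$, as $N\to0$,
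$$\Delta^*(R)=\tfrac12\log\frac1N+O(1),\qquad\text{whereas}\qquad\tfrac12\log\frac Q{D^*(R)}=O(1).$$

*Proof.* (a) By Lemma 3 and (7), equality holds exactly when a single-layer parameter attains $\Delta^*(R)$. For $R\le R_s$, apply Theorem 4. For $R>R_s$, the condition means that a single-layer parameter attains $\tau_1(R)$. Appendix B shows that this is equivalent to the stated criterion.

(b) Assume $R>R_s$. By Appendix B, a minimizer has $\zeta^2\le Q'/(P+Q+N)<1$. Note that $a_1=(pa_0+N)/(p+N)$.

If $p\le N$, then
$$a_1-\sqrt{a_0}=(1-\sqrt{a_0})(N-p\sqrt{a_0})/(p+N)\ge0,$$
so the criterion in (a) holds. This covers condition 1. If $p>N$, then
$$a_1\ge\frac{2\sqrt{pN}}{p+N}\sqrt{a_0}\ge\frac{2\sqrt{PN}}{P+N}\sqrt{a_0},$$
which is at least $\zeta\sqrt{a_0}$ under condition 2. Under condition 3, $\sqrt{a_0}\le N/(P+N)\le a_1$.

(c) The ratio defining $R_0$ equals $e^{2\rho}$ at $N=0$ for the full-power single-layer parameter with $b=1$. It is therefore at most $1+p/N'$, and at $g=0$ it equals $1+P/Q$. The maximum is attained, since the ratio vanishes at the endpoints. Hence $0<R_0<C_0$.

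Take $g=0$, $P_1=P-P_2$, and $t=\sqrt{P_1}/(P+N')$, with $P_2>0$ fixed and small. For all small $N$, this parameter has $\rho>R$ and $\tau=\frac12\log(1/N)+O(1)$. If $R>R_s$, then $\Delta^*(R)\ge\tau-R$. Otherwise $\Delta^*(R)\ge\delta(\theta_s)\ge\tau-C$. The matching upper bound follows from Theorem 2, since every parameter has $\tau\le\frac12\log(\Sigma/N)$.

Finally, suppose that $D^*(R)\to0$ along a sequence $N\to0$. The optimal single-layer parameters have $F_1\le\Sigma/Q'$, so a subsequence of them converges. Since $d\ge N'(b-1)^2/F_1$, the limit has $b=1$. It therefore satisfies
$$t\sqrt{P_1}=g,\qquad e^{2R}\le\frac{\Sigma}{Q+Q'N't^2}.$$
If $P_1>0$, then $t^2\ge g^2/(P-g^2Q')$ and $\Sigma\le P+Q+2gQ'$, so $R\le R_0$. If $P_1=0$, then $g=0$ and $R\le0$. Both cases contradict $R>R_0$. ∎

## VII. Numerical example and concluding remarks

Take $Q=10$, $\sigma_u^2=1$, and $P=77$, as in the second example of [3], but let $N=0.01$. The capacity is about $3.20$ bits. Let $R=3$ bits.

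A single-layer parameter with this rate needs $P_1\ge63T$. This gives $\Sigma<113.4$ and $F_1\le\Sigma/(64Q')<0.195$. Since $b^2\le F_1-T/Q'$, we get $b<0.31$ and $d\ge N'(b-1)^2/F_1>2.2$. By Lemma 3, distortion-optimal codes convey less than $1.1$ bits per symbol about the state.

Now take $g=0$, $P_2=1/4$, $P_1=76.75$, and $t=\sqrt{P_1}/(P+T)$. This parameter is admissible, with $\rho\approx3.03$ bits and $\delta\approx2.497$ bits. Its list has about $2^{2.46n}$ entries. An undecoded layer carrying one third of one percent of the power thus more than doubles the state information.

Where (1) is strict, Lemma 3 shows that no code sequence is optimal for both criteria. We have not determined the joint tradeoff among rate, distortion, and information at those rates.

## Appendix

### A. Proof of Lemma 1

*Smoothing.* For $0<\varepsilon\le1$, let $V^\varepsilon$ be $V$ plus independent $\mathrm N(0,\varepsilon)$ noise. Replace $V$ by $V^\varepsilon$ in the functionals, leaving $S$ and $Y$ unchanged. This does not decrease $\varphi_1$ or $\varphi_2$.

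Denote the resulting set by $\mathcal G^\varepsilon$. The Gaussian values $e^{2\varphi_j(K)}$ are jointly continuous in $K$ and $\varepsilon\ge0$. By compactness of $\{K:0\preceq K\preceq K_0\}$, each $\mathcal G^\varepsilon$ is closed and $\mathcal G=\bigcap_\varepsilon\mathcal G^\varepsilon$. It therefore suffices to prove the lemma for a fixed $\varepsilon>0$.

*Splitting.* For pair (I), let $B=V^\varepsilon$ and $J=Y$. For pair (II), let $B=(V^\varepsilon,Y)$ and $J=(S,Y)$. In both cases $\varphi_1=h(B)-h(J)$.

Let $O=(V^\varepsilon,\ \xi+G')$, where $G'$ is an independent standard Gaussian vector in $\mathbb R^2$. Put $\varphi_3=h(O|J)$. For any split of the coordinates into blocks $a$ and $b$, we claim that
$$\varphi_j(\xi_a,\xi_b)\le\varphi_j(\xi_a|B_b)+\varphi_j(\xi_b|J_a),\qquad j=1,2,3. \tag{14}$$

For $j=1$, this is an equality, namely the Csiszár sum identity. For $j=2$, the two cases are
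$$h(V_a^\varepsilon,V_b^\varepsilon|S_a,Y_a,S_b,Y_b)\le h(V_a^\varepsilon|S_a,Y_a,V_b^\varepsilon)+h(V_b^\varepsilon|S_b,Y_b,Y_a),$$
$$h(S_a,S_b|Y_a,Y_b)\ge h(S_a|Y_a,Y_b,V_b^\varepsilon)+h(S_b|Y_b,S_a,Y_a).$$
Both follow from the chain rule and the fact that conditioning reduces entropy. For $j=3$, note that $B$ is a function of $(O,J)$. Hence
$$h(O_a,O_b|J_a,J_b)=h(O_b|J_a,J_b)+h(O_a|J_a,B_b)-I(O_a;O_b,J_b|J_a,B_b). \tag{15}$$
The noises of one block are independent of the observations of the other. So each term on the right of (14) is an average of $\varphi_j$ over conditional laws of the block.

All three functionals are translation invariant and additive over independent blocks. They are also invariant under the rotation $(\xi,\xi')\mapsto(\xi_+,\xi_-)$, where $\xi_\pm=(\xi\pm\xi')/\sqrt2$.

*Convexity.* Let $\xi,\xi'$ be independent centered Gaussians with covariances $K,K'$. Put $\bar K=(K+K')/2$ and $K_d=(K-K')/2=\mathsf E\xi_+\xi_-^{\mathsf T}$. Define $K_+=\operatorname{Cov}(\xi_+|B_-)$ and $K_-=\operatorname{Cov}(\xi_-|J_+)$. By (14),
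$$\varphi_j(K)+\varphi_j(K')\le\varphi_j(K_+)+\varphi_j(K_-),\qquad j=1,2.$$

The observation $B_-$ includes a noisy first coordinate of $\xi_-$, and $J_+$ includes a noisy second coordinate of $\xi_+$. Each has variance at most $m=\operatorname{tr}\bar K+\varepsilon+T$. Linear estimation from these coordinates gives
$$(K_++K_-)/2\preceq\bar K-K_d^2/(2m).$$
Iterate the map $(K,K')\mapsto(K_+,K_-)$. The averages decrease in the semidefinite order, and the differences $K_d$ tend to zero. Both matrices thus converge to some $K_\infty\preceq\bar K$ with
$$2\varphi_j(K_\infty)\ge\varphi_j(K)+\varphi_j(K'),\qquad j=1,2.$$
So $\mathcal G^\varepsilon$ is midpoint convex. Being closed, it is convex.

*Existence of a maximizer.* Fix $\lambda_1,\lambda_2\ge0$, $\Lambda\succeq0$, and $\eta>0$. Define
$$\Phi(\xi^n)=\lambda_1\varphi_1+\lambda_2\varphi_2+\eta\varphi_3-\sum_i\operatorname{tr}\bigl((\Lambda+\eta I)\operatorname{Cov}\xi_i\bigr).$$
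Conditioning reduces covariance on average, so $\Phi$ also satisfies (14). By induction, $\Phi(\xi^n)\le n\Phi^*$, where $\Phi^*$ is the supremum for $n=1$.

Each $\varphi_j$ is a linear combination of entropies of linear images of $\xi$ in nondegenerate Gaussian noise. For $n=1$, each such entropy is bounded below and grows at most logarithmically in $\operatorname{tr}\operatorname{Cov}\xi$. Hence $\Phi^*$ is finite. A centered maximizing sequence has bounded second moments, so it has a weakly convergent subsequence.

Along this subsequence, the smoothed densities $f$ are uniformly bounded and converge pointwise. They also satisfy
$$|f\log f|(y)\le c\left[(1+\|y\|)f(y)+e^{-\|y\|/2}\right]$$
for a constant $c$, as one sees by distinguishing whether $f(y)\ge e^{-\|y\|}$. The tails of the entropy integrals are thus uniformly small, and the entropies converge. The covariance cost is lower semicontinuous, so $\Phi^*$ is attained.

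*The maximizer is Gaussian.* Let $\xi,\xi'$ be independent copies of a maximizer. By (14) and (15),
$$2\Phi^*=\Phi(\xi_+,\xi_-)\le2\Phi^*-\eta I(O_+;O_-|J_+,B_-).$$
So $\xi_++G'_+$ and $\xi_-+G'_-$ are conditionally independent given $(J_+,B_-)$. Dividing by the characteristic functions of $G'_\pm$ shows that $\xi_+$ and $\xi_-$ are conditionally independent as well.

Their conditional law is their unconditional law multiplied by a positive function of $\xi_+$ and a positive function of $\xi_-$. They are therefore independent unconditionally. The Kac–Bernstein theorem states that independent real random variables with independent sum and difference are Gaussian, possibly degenerate. Applied to each linear functional, it shows that $\xi$ is Gaussian.

*Separation.* For a constant $c$, we have $\varphi_3(\xi^n|M)\ge-nc$ and $\varphi_3(K)\le c+\operatorname{tr}K$. Apply $\Phi\le n\Phi^*$ conditionally on $M$, and let $\eta\to0$. With $K_0=\frac1n\sum_i\mathsf E\xi_i\xi_i^{\mathsf T}$, this gives
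$$\sum_{j=1}^2\frac{\lambda_j}n\varphi_j(\xi^n|M)-\operatorname{tr}\Lambda K_0\le\sup_{K\succeq0}\Bigl[\sum_{j=1}^2\lambda_j\varphi_j(K)-\operatorname{tr}\Lambda K\Bigr].$$
The set $\mathcal G^\varepsilon$ is preserved by increasing $K_0$ or decreasing $y_j$. So every linear functional bounded above on it has the form $\lambda_1y_1+\lambda_2y_2-\operatorname{tr}\Lambda K_0$, with $\lambda_j\ge0$ and $\Lambda\succeq0$. No such functional separates the point in the lemma from the closed convex set $\mathcal G^\varepsilon$. ∎

### B. Evaluation of $\tau_1(R)$

Let $R>R_s$, so that $P_1>0$. Increasing $P_1$ with $t\sqrt{P_1}$ fixed increases both $\rho$ and $\tau$, so maximizers use full power. Fix $g$, and put
$$z=\pm\bigl(1+g-(p+T)\,t/\sqrt{P_1}\bigr)\sqrt{Q'/\Sigma}.$$
The sign is chosen so that $z=\zeta$ at $t=g\sqrt{P_1}/(p+N)$. Completing squares in (3) and in $F_2$ gives
$$e^{-2\rho}=1-\frac{P_1(1-z^2)}{p+T},\qquad e^{-2\tau}=j(g)+\frac{NN'}{Q(p+T)^2}\cdot\frac{(\zeta-z)^2}{1/P_1-1/(p+N)}.$$

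The rate constraint reads $P_1(1-z^2)\ge s$. It can be met with $P_1\le p$ exactly when $z^2\le a_0$, and the choice $P_1=s/(1-z^2)$ is then optimal. With this choice,
$$e^{-2\tau}=j(g)+\frac{NN'(1-e^{-2R})}{Q(p+T)}\cdot\frac{(\zeta-z)^2}{a_1-z^2}.$$
The derivative of the last fraction has the sign of $(z-\zeta)(a_1-z\zeta)$. Its minimum over $z^2\le a_0$ is therefore attained at $z=\min\{\zeta,\sqrt{a_0},a_1/\zeta\}$ and equals $\psi$. This proves (12).

Under the restriction $P_1=p$, the best value in place of $\psi$ is $(\zeta-\sqrt{a_0})_+^2/(a_1-a_0)$. This equals $\psi$ if $\zeta\sqrt{a_0}\le a_1$, and is strictly larger otherwise. That is the criterion in Theorem 5(a).

Finally, we locate the minimizers in (12). Note that $\psi$ is nondecreasing in $\zeta$. Replacing a negative $g$ by $-g$ preserves $p$, decreases $j$, and does not increase $\zeta$. So minimizers have $g\ge0$.

If $gN'>p+N$, then by (13) some $g_0\in(g_s,g)$ has $\zeta=0$. This $g_0$ is feasible, and it has $\psi=0$ and $j(g_0)<j(g)$. So minimizers satisfy $0\le gN'\le p+N$, which gives $\zeta^2\le Q'/(P+Q+N)$. ∎

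### C. Proof of Lemma 3

For a single-layer parameter, the set in the proof of Theorem 1 is one ball. Project its center onto $\{\|s^n\|^2\le2nQ\}$. Since $\|S^n\|^2/n$ is uniformly integrable, this estimate has distortion at most $d+\varepsilon+o(1)$. This proves achievability.

For the converse, let $H=\frac1n\sum_i\mathsf E\operatorname{Cov}(\xi_i|Y^n,M)$. Comparison with the linear estimate gives $H\preceq H_0$. By (2), the distortion is at least $D_0+\ell^{\mathsf T}H\ell$. By (10), $R_n\le\frac12\log(\Sigma H_{11}/(Q'T))$. Lemma 2 and compactness give the formula for $D^*(R)$.

Now consider a distortion-optimal sequence of codes. The rate–distortion bound gives $\liminf\frac1nI(S^n;Y^n)\ge\frac12\log(Q/D^*)$. It remains to show that
$$h(S^n|Y^n,M)\ge\tfrac n2\log2\pi eD^*-o(n). \tag{16}$$
This follows from (2) if $D^*=D_0$, so assume $D^*>D_0$. It suffices to consider subsequences along which $K_0$ and $H$ converge.

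In the limit, $\beta=Q'Te^{2R}/(\Sigma H_{11})\le1$. Lemma 2 applied to $\beta H$ gives
$$\ell^{\mathsf T}H\ell\le D^*-D_0\le\beta\left(\ell^{\mathsf T}H\ell-\kappa^2\det H/H_{11}\right).$$
Hence $\beta=1$ and $\det H=0$. With $b_0=H_{12}/H_{11}$ and $\mu=1-\kappa b_0$, we also have $D^*=D_0+\mu^2H_{11}$.

Since $\beta=1$, inequality (10) yields $h(V^n|Y^n,M)\ge\frac n2\log2\pi eH_{11}-o(n)$. The conditional entropy power inequality then gives
$$h(\mu V^n+W'^n|Y^n,M)\ge\tfrac n2\log2\pi eD^*-o(n). \tag{17}$$

Since $\det H=0$, the average conditional variance of $A_i-b_0V_i$ vanishes. By (2), $S^n$ therefore differs by a function of $(Y^n,M)$ from
$$L^n=\mu V^n+\tilde A^n+W'^n,$$
where $\mathsf E\|\tilde A^n\|^2=o(n)$ and $\tilde A^n$ is determined by $(\xi^n,Y^n,M)$.

We finish with an entropy continuity argument in the manner of Polyanskiy and Wu [12]. The conditional density $f$ of $L^n$ is a mixture of Gaussians of variance $D_0$. Thus $\nabla^2(-\log f)\preceq I/D_0$ and $\mathsf E\|\nabla\log f(L^n)\|^2\le n/D_0$. It follows that
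$$\begin{aligned}h(\mu V^n+W'^n|Y^n,M)&\le\mathsf E\bigl[-\log f(L^n-\tilde A^n)\bigr]\\&\le h(S^n|Y^n,M)+\sqrt{n\,\mathsf E\|\tilde A^n\|^2/D_0}+\mathsf E\|\tilde A^n\|^2/(2D_0).\end{aligned}$$
Together with (17), this proves (16). ∎
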